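# When "Probably" Cannot Be Dropped: Almost-Sure Learning in Stochastic Games with Büchi Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in turn-based stochastic games with an almost-sure Büchi constraint and a discounted-sum objective, where the transition graph is known but the probabilities and rewards are not. Wen and Topcu gave a learner whose expected future reward, with probability $1-\delta$, is more than $\varepsilon$ below the game value at only polynomially many steps, called mistakes. We determine when $\delta$ can be removed.

A polynomial-time checkable condition on the graph decides whether, for every $\varepsilon$, some learner almost surely makes finitely many mistakes for all probabilities, rewards, initial states and opponents. If it holds, the expected number of mistakes can be kept finite. If it fails, as it can with two states, then for small $\varepsilon$ every learner can be forced to make $\Omega(\log T)$ expected mistakes in $T$ steps.

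Against opponents that give every action probability at least $\beta>0$, almost-sure learning is always possible, and we find its price. Fix the discount factor $\gamma$, the constant $\beta$ and a bound of at least two on the number of actions, and allow at most $1/\varepsilon$ states. For learners that are not told $\delta$, the optimal worst-case coefficient of $\ln(1/\delta)$ in the mistake bound, as $\delta\to0$, is
$$\exp\Big(\big(\tfrac12+o(1)\big)\frac{\ln^2(1/\varepsilon)}{\ln(1/\gamma)}\Big)\qquad(\varepsilon\to0).$$
The lower bound needs no opponent.

## 1 Introduction

Wen and Topcu [2016] study a system that learns to maximize discounted reward against an adversarial environment while obeying a temporal logic specification given by a deterministic Büchi automaton. Their two guarantees have different strengths. The specification holds with probability one. The reward guarantee is only probably approximately correct (PAC): with probability up to $\delta$, the learner may be suboptimal forever. Their problem statement contains no $\delta$, which enters only with their algorithm.

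There is a specific reason to hope that this asymmetry can be removed. To satisfy the Büchi condition, their strategies may keep taking suboptimal actions with small probability. This causes no mistakes, and it supplies an endless stream of data. Their algorithm ignores that data once its estimates are frozen. A better learner might use it to repair unlucky estimates and meet both objectives almost surely.

In this paper we show how far this improvement can go.

- **Arbitrary opponents (Theorem 1).** It is possible exactly when the graph has no *obstruction*. An obstruction is a recurrent part of the game in which the environment can withhold a random transition on which a system decision depends. Given one, and small $\varepsilon$, every PAC learner can be forced, with positive probability, to err on a constant fraction of all steps.
- **No opponent (Theorem 2).** Even in Markov decision processes (MDPs), no learner has a mistake bound polynomial in the number of states, $1/\varepsilon$ and $\ln(1/\delta)$ for all $\delta$ simultaneously. The coefficient of $\ln(1/\delta)$ must be quasi-polynomial in $1/\varepsilon$.
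- **Fair opponents (Theorem 3).** If every environment action has probability bounded away from zero, an almost-sure winning learner matches this lower bound, including the constant in the exponent, for a fixed discount factor and number of actions and polynomially many states.

**Related work** Mistake bounds for R-max and its successors take $\delta$ as an input [Brafman and Tennenholtz, 2003; Kakade, 2003]. So do the online guarantees for games of Wei *et al.* [2017]. With $\delta$ given, the dependence in discounted MDPs is $\varepsilon^{-2}\ln(1/\delta)$ up to logarithmic factors [Lattimore and Hutter, 2012]. Almost-sure convergence of minimax Q-learning assumes that all actions of both players are tried infinitely often [Littman and Szepesvári, 1996]. Asadi *et al.* [2026] observe that an opponent can prevent the identification of an optimal strategy by hiding part of a game. That argument does not apply here, because our learner need only do well against the opponent it actually faces.

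Two results are closest to ours. Dann *et al.* [2017, Theorem 1] prove that a finite PAC bound is incompatible with sublinear expected regret in bandits, and we borrow their change-of-measure argument. They charge a mistake to the arm that is drawn. The criterion of Wen and Topcu charges it to the distribution over actions, so rare exploration is free and their obstacle disappears. Indeed, Cohen *et al.* [2019] use randomization to obtain almost-sure asymptotic optimality in countable classes of environments. To our knowledge, it was not known which games allow such a guarantee against all opponents, nor what tail bound can accompany it.

## 2 Preliminaries

An *arena* has a finite state set $S$, partitioned into system states and environment states, and a set $F\subseteq S$ of accepting states. Each state $s$ has a finite nonempty action set $A(s)$. Each *pair* $(s,a)$ has a nonempty successor set $\mathrm{Succ}(s,a)$. Put $n=|S|$ and $m=\max_s|A(s)|$. A pair is *random* if it has at least two successors. A *decision state* is a system state with at least two actions.

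A *model* gives each pair a distribution with support exactly $\mathrm{Succ}(s,a)$, and each transition a reward $r(s,a,s')\in[0,1]$. The history $h_t$ lists the states, actions and rewards up to the arrival at $s_t$. A *strategy* maps histories to distributions over actions.

**The Büchi Objective** A *trap* is a nonempty set $C$ of pairs with three properties, where the states of $C$ are those having a pair in $C$:

- all successors of pairs in $C$ are states of $C$;
- $C$ contains all pairs at its system states;
- $C$ is strongly connected.

Traps are the end components [de Alfaro, 1997] of the MDP obtained when the system plays uniformly at random. The union of two traps with a common state is a trap, so maximal traps have disjoint state sets. They can be computed in polynomial time. A path is *in* $C$ if it uses only pairs of $C$.

The system must visit $F$ infinitely often with probability one. Following Wen and Topcu, we assume that the arena has already been restricted to the almost-sure winning region. Every trap then contains an accepting state, since the environment can keep the play inside it.

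Suppose the system always gives every action probability at least some $\kappa>0$. By the conditional Borel–Cantelli lemma, the pairs played infinitely often almost surely form a trap. Hence every such strategy is almost-sure winning (compare [Wen and Topcu, 2016, Lemma 1]). Both of our algorithms have this property.

**The Reward Objective** Fix $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$ and $g=\ln(1/\gamma)$. Let $V^*$ and $Q^*$ be the optimal value functions, with the system maximizing and the environment minimizing. The *gap* $\Delta(s,a)=V^*(s)-Q^*(s,a)$ lies in $[0,H]$ at system states and in $[-H,0]$ at environment states.

Under the strategies actually used, let $J_t=\mathbb E[\sum_{k\ge0}\gamma^kr_{t+k}\mid h_t]$. Telescoping gives
$$V^*(s_t)-J_t=\sum_{k\ge0}\gamma^k\,\mathbb E[\Delta(s_{t+k},a_{t+k})\mid h_t].\tag{1}$$
For $\varepsilon\in(0,1]$, step $t$ is a *mistake* if $J_t<V^*(s_t)-\varepsilon$. Let $N$ be the total number of mistakes and $N_T$ the number before time $T$. Replacing $J_t$ by the worst-case value of the learner's continuation only adds mistakes, so our lower bounds also cover that stricter criterion. Our upper bounds concern $J_t$.

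We use two standard facts.

**(F1)** If two games have the same rewards and their transition distributions differ by at most $\eta$ in $\ell_1$, their gaps differ by at most $\eta H^2$. Indeed, one Bellman update differs by at most $\eta H/2$, so the action values differ by at most $\eta H^2/2$.

**(F2)** The empirical distribution of $k$ independent successors of a pair has $\ell_1$ error above $\eta$ with probability at most $2^ne^{-k\eta^2/2}$ [Weissman *et al.*, 2003]. This applies to adaptive play by drawing each pair's sequence of successors in advance.

## 3 Problem Formulation

We keep the information structure of Wen and Topcu.

**Assumption 1.** *Both players observe the entire history.*

**Assumption 2.** *The system knows the arena, $\gamma$ and $\varepsilon$, but not the model.*

A *learner* is a system strategy based on this information. The environment strategy may depend on the learner, but cannot foresee its random choices. It is *$\beta$-fair* if it gives each available action probability at least $\beta$ after every history. We take $0<\beta\le1/m$. If the environment has no choices, its unique strategy is $\beta$-fair.

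For a given learner, model, initial state and environment strategy, let $N(\delta)$ be the least integer $k$ with $\Pr(N>k)\le\delta$, or $\infty$ if there is none. The *tail scale* is
$$\limsup_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)}.$$
The learner is held fixed in this limit, so it is not told $\delta$.

**Problem 1.** *On which arenas is there, for every $\varepsilon$, an almost-sure winning learner with $\Pr(N<\infty)=1$ for all models, initial states and environment strategies? Against fair environments, how small can the tail scale be?*

## 4 Main Approach

We first define the graph condition. Let $x$ be a decision state of a maximal trap $D$. Let $L_i$ be the set of endpoints of paths in $D$ of length $i$ from $x$. The *merge time* $k(x)$ is the least $i\in\{1,\dots,n\}$ with $|L_i|=1$, or $\infty$ if there is none. We say that $x$ *depends on* a pair $b$ if some path in $D$ from $x$, of length at most $k(x)$, uses $b$.

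**(F3)** In the game restricted to $D$, the gaps at $x$ are determined by the parameters of the pairs on which $x$ depends.

This is trivial if $k(x)=\infty$. If $k=k(x)$ is finite and $L_k=\{z\}$, each action value at $x$ is a $k$-step value plus the common term $\gamma^kV(z)$.

**Definition 1.** *An* obstruction *consists of a trap $C$, a decision state $x$ of $C$, and a random pair $b\notin C$ on which $x$ depends.*

**Arenas without Obstructions** The following form of the R-max explore-or-exploit argument serves both of our upper bounds.

**Lemma 1.** *Fix $h_t$, a function $W:S\to[0,H]$ and $\alpha\ge0$. Suppose some steps are marked, where $h_{u+1}$ determines whether step $u$ is marked. Let $\zeta$ be the first marked step at or after $t$. Suppose that for each $u\ge t$, on $\{\zeta\ge u\}$,*
$$\mathbb E[r_u+\gamma W(s_{u+1})-W(s_u)\mid h_u]\ge-\alpha-H\Pr(\zeta=u\mid h_u).$$
*Then for every $\ell\ge1$, with $q=\Pr(\zeta<t+\ell\mid h_t)$,*
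$$J_t\ge W(s_t)-\alpha H-2Hq-\gamma^\ell H.$$

*Proof.* Let $\nu=\min(\zeta+1,t+\ell)$. Sum the increments over $t\le u<\nu$ with weights $\gamma^{u-t}$. The sum has expectation at least $-\alpha H-Hq$. It equals the discounted reward before $\nu$, plus $\gamma^{\nu-t}W(s_\nu)-W(s_t)$. Finally, $\mathbb E[\gamma^{\nu-t}W(s_\nu)]\le Hq+\gamma^\ell H$, and later rewards are nonnegative. ∎

**Algorithm 1** (one system step at state $s$)

1. If $s$ lies in no trap, choose a uniformly random action. Otherwise let $D$ be its maximal trap and continue.
2. Form the empirical model on $D$. Unplayed pairs are uniform over their successors, and unobserved transitions have reward 1.
3. Solve this game restricted to $D$. With probability $1-\varepsilon/(8H^2)$ take an optimal action, and otherwise take a uniformly random one.

**Lemma 2.** *Fix a model, $\kappa\in(0,1/m]$, a set $Z$ of pairs, and a pair $b'$ that lies in no trap disjoint from $Z$. Suppose the system always gives each action probability at least $\kappa$. Then the expected number of plays of $b'$ before the next play in $Z$ is bounded, uniformly over histories and strategies.*

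*Proof.* Consider the finite MDP in which one controller chooses the environment's actions and, at system states, allocates the remaining probability $1-\kappa|A(s)|$. The process stops when a pair of $Z$ is played.

The maximal expected number of plays of $b'$ is attained by a pure memoryless policy. This holds for every discounted version of the count, there are finitely many such policies, and monotone convergence applies. Under such a policy, each recurrent class other than the stopped state gives a trap disjoint from $Z$. So $b'$ is played only at transient states of a finite Markov chain. ∎

**Lemma 3.** *If the arena has no obstruction, then in each model Algorithm 1 has $\mathbb EN$ bounded, uniformly over initial states and environment strategies.*

*Proof.* Put $\eta=\varepsilon/(8H^3)$. Call a random pair *accurate* if it has been played and its current estimate has $\ell_1$ error at most $\eta$. Mark step $u$ if

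- (i) the pair played lies in no trap, or
- (ii) that pair is played for the first time, or
- (iii) $s_u$ is a decision state that depends on an inaccurate random pair.

The expected number of marked steps is bounded. For (i), use Lemma 2 with $Z=\emptyset$. Type (ii) occurs at most $nm$ times. For (iii), let $x$ depend on a random pair $b$. No trap avoiding $b$ contains $x$. By Lemma 2, the conditional expected number of visits to $x$ while $b$ has exactly $k$ samples is bounded independently of $k$. Multiply by the probability in (F2) and sum over $k\ge0$.

Choose $\ell$ with $\gamma^\ell H\le\varepsilon/4$. Let $q_t$ be the probability, given $h_t$, of a marked step in $[t,t+\ell)$. We claim that $q_t>\varepsilon/(4H)$ at every mistake.

If $s_t$ lies in no trap, then $q_t=1$. Otherwise let $D$ be its maximal trap. Let $M^\circ$ be the true model restricted to $D$, except that non-random pairs not yet played have reward 1. Its value satisfies $V^\circ\ge V^*$ on $D$, because only environment actions were removed and rewards were only raised.

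Suppose no step in $[t,u)$ is marked. Then $s_u$ is in $D$, and the set of played pairs has not changed. Suppose also that $s_u$ is a decision state and (iii) fails. In the empirical model, give all random pairs on which $s_u$ does not depend their true parameters. By (F3), the gaps at $s_u$ do not change. By (F1), they are now within $\eta H^2$ of the gaps $\Delta^\circ$ of $M^\circ$. So the learner's action has expected $\Delta^\circ$ at most $\eta H^2+\varepsilon/(8H)=\varepsilon/(4H)$. At all other states of $D$ we have $\Delta^\circ\le0$.

Apply Lemma 1 with $W=V^\circ$ on $D$ and $W=0$ elsewhere. Given the action, the increment has mean $-\Delta^\circ(s_u,a_u)$ on an unmarked step, and it is always at least $-H$. Hence $J_t\ge V^*(s_t)-\varepsilon/2-2Hq_t$, which proves the claim.

Therefore $\mathbb EN\le(4H/\varepsilon)\sum_t\mathbb Eq_t$. This is at most $4H\ell/\varepsilon$ times the expected number of marked steps. ∎

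**Arenas with Obstructions** We next turn an arbitrary obstruction into two models that require different decisions at one state. Optimal play in the first model must also let the environment bring the system back to that state.

**Lemma 4.** *Suppose the arena has an obstruction. Then there are a trap $C$ inside a maximal trap $D$, a decision state $x$ of $C$, a random pair $b\in D\setminus C$, models $M_0,M_1$, and maps $\pi,\pi'$ choosing one action at each state, with the following properties.*

- *(a) The models differ only in the distribution of $b$. Each successor of $b$ is at least half as likely in $M_1$ as in $M_0$.*
- *(b) In $M_0$, $\pi$ is optimal everywhere and is the only optimal choice at system states. On $D$ it uses pairs of $D$.*
- *(c) In $M_1$, $\pi'$ is optimal at the environment states of $C$ and uses pairs of $C$ there. The action $\pi(x)$ is not optimal in $M_1$.*
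- *(d) At system states of $C$ other than $x$, $\pi$ starts a shortest path in $C$ to $x$. At system states of $D$ outside $C$, it starts a shortest path in $D$ to $C$.*

*Proof.* Take an obstruction $(C,x,b)$, and enlarge $C$ to be maximal among traps avoiding $b$. Call a state $y$ of $C$ a *gate* if it has a pair $(y,a_{\rm out})\in D\setminus C$. Gates are environment states.

*Step 1: a route to $b$.* Every such pair begins a path in $D$ whose last pair is $b$ and whose pairs after the first are at distinct states outside $C$. We call this path a *route*.

The claim is trivial if the pair is $b$. Otherwise, let $Y$ be the set of states outside $C$ that can be reached from the pair, in $D$, without re-entering $C$. Adding to $C$ this pair and all pairs of $D$ at states of $Y$ gives a larger trap. It is strongly connected because every state of $D$ has a path in $D$ to $C$. By maximality it contains $b$, and a shortest path to $b$ through $Y$ is a route.

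*Step 2: two paths.* Let $j(s)$ be the distance in $C$ from $s$ to the gates. Call a decision state $s$ of $C$ *open* if, for each $1\le i\le j(s)$, the paths in $C$ of length $i$ from $s$ have at least two endpoints.

Paths in $D$ from $x$ of length at most $j(x)$ are in $C$. Since $x$ depends on $b\notin C$, we have $j(x)<k(x)$. Also $j(x)<n$, so $x$ is open. Replace $x$ by an open state with least $j(x)$. Write $j=j(x)\ge1$, and fix a gate $y$ at distance $j$, an action $a_{\rm out}$ and a route.

Form a layered graph with layers $A(x),L_1,\dots,L_j$ and edges given by the transitions of $C$. Each layer has at least two vertices, and each vertex lies on a path from the first layer to the last. So no single vertex separates these two layers. By Menger's theorem, two vertex-disjoint paths join them. One can be made to end at $y$: take any path from the first layer to $y$ and, if it meets the two paths, reroute at its last meeting point. Write the two paths as
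$$(a,u_1,\dots,u_j=y)\quad\text{and}\quad(a',u'_1,\dots,u'_j).$$

The distance in $C$ from $u_i$ to $y$ is $j-i$, and from $u'_i$ it is at least $j-i$. Let $i_0$ be the least $i$ for which the latter inequality is strict. It exists because $u'_j\ne y$. Comparing distances shows that
$$u_1,\dots,u_{j-1},\ u'_1,\dots,u'_{i_0-1}$$
are distinct and differ from $x$ and $y$. Call these states *guided*.

*Step 3: the choices.* Put $\pi(x)=a'$ and $\pi(y)=a_{\rm out}$. At a guided state, let $\pi$ choose a pair of $C$ that can lead to the next state of its path. At the remaining system states of $D$, define $\pi$ by (d). At environment states of the route, follow the route. At the remaining environment states of $D$, choose a pair of $C$ if the state is in $C$, and a pair of $D$ otherwise. Outside $D$, choose arbitrarily. Let $\pi'$ equal $\pi$, except that $\pi'(y)=a_{\rm in}$ for some pair $(y,a_{\rm in})\in C$.

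We check (d) at a guided system state $s$. There is nothing to check if $s$ has one action. Otherwise $j(s)<j$, so $s$ is not open. Thus for some $1\le k<j$, all paths in $C$ of length $k$ from $s$ end at one state $z$. None visits $x$ at a time $1\le i<k$, since then all paths of length $k-i$ from $x$ would end at $z$, although $x$ is open. So the distance from $s$ to $x$ is $k$ plus the distance from $z$ to $x$, and every action at $s$ starts a shortest path.

*Step 4: the models.* Put $\xi=(1-\gamma)/(4j)$. Give probability at least $1-\xi$ to each transition of the first path, and of the second path up to $u'_{i_0}$. These transitions belong to distinct pairs of $C$. In $M_0$, let $b$ be uniform over its successors. Fix two successors $s^+,s^-$ of $b$. In $M_1$, move half the probability of $s^-$ to $s^+$. Complete the other distributions arbitrarily, identically in both models. Let $p$ be the least positive transition probability in the two models.

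We define rewards in $[-2,2]$. Applying $r\mapsto(r+2)/4$ afterwards puts them in $[0,1]$ and preserves optimal actions. Put $\theta=1/(3H)$. We will take $\lambda>0$ small, and then $\mu>0$ smaller.

A pair chosen by $\pi$ has base reward 0. Any other pair has base reward $-1$ at a system state and $+1$ at an environment state, with these exceptions:

- $(x,a)$ has base reward $-\mu$, as do the system pairs of the route that $\pi$ does not choose;
- $(y,a_{\rm in})$ has base reward $\lambda$.

Finally, add $+\theta$ and $-\theta$ to the transitions from $b$ to $s^+$ and $s^-$, respectively. This extra reward has mean 0 in $M_0$ and mean in $[\theta/n,\theta]$ in $M_1$. Property (a) holds. In $M_0$ the zero function solves the optimality equations, which gives (b).

*Step 5: optimal play in $M_1$.* Write $V,Q$ for the optimal values of $M_1$. Either player can follow $\pi$, so $0\le V\le\theta H=1/3$. Hence no pair with base reward $\pm1$ is optimal. In particular, the route is optimal at its environment states outside $C$. Working backwards along the route, and using $V\ge0$, we get
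$$Q(y,a_{\rm out})\ge(\gamma p)^n\theta/n-n\mu.$$
If the environment follows $\pi'$, the play stays in $C$ and every reward is at most $\lambda$. So $Q(y,a_{\rm in})\le\lambda H$. For small $\lambda$ and $\mu$, the action $a_{\rm in}$ is therefore optimal. Thus $\pi'$ is optimal at all states of $C$ other than $x$, and $V(y)\ge\lambda$.

Suppose $a'$ were optimal at $x$. Then $\pi'$ would be optimal throughout $C$, and its only nonzero reward there is at $y$. After $(x,a')$, reaching $y$ takes at least $j$ steps. It takes more if the play follows the second path up to $u'_{i_0}$, which has probability at least $1-j\xi$. After $(x,a)$, the first path reaches $y$ in $j$ steps with probability at least $1-j\xi$. Hence
$$Q(x,a')\le\gamma^j(\gamma+j\xi)V(y),\qquad Q(x,a)\ge-\mu+\gamma^j(1-j\xi)V(y).$$
So $Q(x,a)-Q(x,a')\ge\lambda\gamma^j(1-\gamma)/2-\mu$, which is positive for small $\mu$. This contradiction proves (c). ∎

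The environment now withholds $b$ until the learner departs substantially from $\pi$. Rare exploration therefore reveals nothing about $b$.

**Lemma 5.** *For the models of Lemma 4 there are $\varepsilon_0,c,c',T_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every learner, there is one environment strategy such that, starting at $x$:*

- *(a) if $\Pr_0(N<\infty)>0$, then $\Pr_1(\liminf_T N_T/T\ge c)>0$;*
- *(b) $\max(\mathbb E_0N_T,\mathbb E_1N_T)\ge c'\ln T$ for all $T\ge T_0$.*

*Here subscripts indicate the model.*

*Proof.* Choose $\varepsilon_0$ so that $4\varepsilon_0$ is at most the $M_1$-gap of $\pi(x)$ and every positive $M_0$-gap. Choose $\ell\ge1$ with $\gamma^\ell H^2<\varepsilon_0$. The environment uses *blocks* of $\ell$ steps. At a step not covered by an earlier block, it applies the first rule that fits.

1. If $s_t$ is a system state and the learner gives $\pi(s_t)$ probability below $1/2$, start a *strike*: a block in which the environment follows $\pi$.
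2. If $s_t=x$, start a *test*: a block in which it follows $\pi'$.
3. Otherwise steer for one step. At its own states, it follows a shortest path in $D$ to $C$ or, within $C$, a shortest path in $C$ to $x$.

This is the same strategy in both models, and it keeps the play in $D$.

During a strike, the environment plays optimally for $M_0$. By (1), the loss at its first step is at least $2\varepsilon_0-\gamma^\ell H^2>\varepsilon_0$. So every strike starts with a mistake in $M_0$. A test stays in $C$, where $\pi'$ is optimal for the environment in $M_1$, and it starts with probability at least $1/2$ on $\pi(x)$. So every test starts with a mistake in $M_1$.

By Lemma 4(d), each steering step reduces the relevant distance with probability at least $p/2$. Thus in either model, every window of $\ell+n$ steps contains the start of a block with conditional probability at least $(p/2)^n$. By Azuma's inequality there is $c>0$ such that, for all large $T$,
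$$\Pr_i(\text{fewer than }2cT\text{ blocks start before }T)\le e^{-cT}\quad(i=0,1).\tag{2}$$

Tests never use a pair outside $C$, and neither does steering from a state of $C$. Hence $b$ is played only between the start of a strike and the start of the next block. The conditional expected length of such a period is at most a constant $B_0$.

For (a), finitely many mistakes in $M_0$ imply finitely many strikes, and almost surely finitely many plays of $b$. So for some $k$, the event $Y$ of at most $k$ strikes and at most $k$ plays of $b$ has $\Pr_0(Y)>0$. It is a decreasing intersection of finite-horizon events on which the likelihood ratio of $M_1$ to $M_0$ is at least $2^{-k}$. Hence $\Pr_1(Y)\ge2^{-k}\Pr_0(Y)>0$. On $Y$, all but $k$ blocks are tests. Now apply (2) and the Borel–Cantelli lemma.

For (b), let $v=\max_i\mathbb E_iN_T$. Each play of $b$ contributes at most $\ln2$ to the divergence $\mathrm{KL}(\Pr_0\|\Pr_1)$. Over the first $T$ steps this divergence is therefore at most $B_0v$. Let $Y_T$ be the event that at least $cT$ strikes start before $T$. Markov's inequality and (2) give
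$$\Pr_0(Y_T)+\Pr_1(Y_T^c)\le\frac{2v}{cT}+e^{-cT}.$$
As in the logarithmic lower bounds for bandits that go back to Lai and Robbins [1985], we compare this with a testing bound. The inequality of Bretagnolle and Huber [1979] says that the left side is at least $\frac12e^{-\mathrm{KL}}\ge\frac12e^{-B_0v}$. For large $T$ this forces $v\ge(\ln T)/(2B_0)$. ∎

We can now answer the first part of Problem 1.

**Theorem 1.** *For any arena and any $\gamma\in(0,1)$, the following are equivalent.*

1. *The arena has no obstruction.*
2. *For every $\varepsilon$, some almost-sure winning learner has, in each model, $\mathbb EN$ bounded uniformly over initial states and environment strategies.*
3. *For every $\varepsilon$, some learner has $\Pr(N<\infty)=1$ for all models, initial states and environment strategies.*

*Condition 1 is decidable in polynomial time. If it fails, the bounds of Lemma 5 hold, even for learners that ignore the Büchi condition and know that the model is $M_0$ or $M_1$.*

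*Proof.* Lemma 3 shows that 1 implies 2, and 2 clearly implies 3. Lemmas 4 and 5(a) show that 3 implies 1. To decide 1, compute the maximal traps, the merge times and the dependence relation. For each random pair $b$, compute the maximal traps avoiding $b$, and test whether one of them contains a decision state that depends on $b$. ∎

Deterministic arenas have no obstruction. Neither do MDPs, since all their traps are maximal. An obstruction thus needs choices for both players as well as chance.

**The Price of Almost-Sure Learning** Even without an opponent, an unlucky estimate can be repaired only slowly. Our example is a combination lock in the style of Whitehead [1991], with costs that grow at the rate of discounting.

**Theorem 2.** *Fix $\gamma$. For every sufficiently small $\varepsilon$ there are two MDPs $M_0,M_1$ on one arena, with $O(\ln(1/\varepsilon))$ states and at most two actions per state, such that every learner satisfies*
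$$\Pr_1(N\ge k)\ge\Pr_0(N\le B)^2\,4^{-B}e^{-\rho k}\quad\text{for all integers }B\ge0,\ k\ge1,$$
*where $\ln(1/\rho)=(1-o(1))\ln^2(1/\varepsilon)/(2g)$. In particular, its tail scale is at least $1/\rho$ in one of the two MDPs.*

*Proof.* Let $d$ be the largest integer with $\gamma^d\ge32dH\varepsilon$. Then $d=(1-o(1))\ln(1/\varepsilon)/g$. Put $\rho=\gamma^{d(d-1)/2}$.

The states are $x_0,\dots,x_d,w^+,w^-$. All are accepting system states, and the play starts at $x_0$.

- At $x_i$ with $i<d$, the action *quit* leads to $x_0$ with reward $\frac12$. The action *go* leads to $x_{i+1}$ with reward $\frac12-\gamma^{d-i}/(8d)$.
- At $x_d$, a coin leads to $w^+$ with reward 1 or to $w^-$ with reward 0. The probability of $w^+$ is $\frac12$ in $M_0$ and $\frac34$ in $M_1$.
- The states $w^\pm$ lead to $x_0$ with reward $\frac12$.

Call a step at $x_i$, $i<d$, *bold* if *go* has probability above $\gamma^i/4$. In $M_0$ we have $V^*\equiv H/2$. By (1), a bold step loses more than $\gamma^d/(32d)\ge\varepsilon$, so it is a mistake.

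In $M_1$, going to the coin once and then quitting forever shows that $V^*(x_0)\ge H/2+\gamma^d/8$. The gap of *quit* at $x_0$ is therefore $(1-\gamma)(V^*(x_0)-H/2)\ge4\varepsilon$. So every non-bold step at $x_0$ is a mistake in $M_1$.

A *round* begins at each visit to $x_0$. Consider the first $k+B$ rounds. Let $Y$ be the event that they contain at most $B$ bold steps. Then $\Pr_0(Y)\ge\Pr_0(N\le B)$, and $Y$ implies $N\ge k$ in $M_1$.

Let $Z$ count those rounds that reach the coin without a bold step. Each round does so with conditional probability at most $\prod_{i<d}\gamma^i=\rho$. Hence
$$\mathbb E_0[2^Z]\le(1+\rho)^{k+B}\le2^Be^{\rho k}.$$
On $Y$ the coin is tossed at most $B+Z$ times, and each toss has likelihood ratio at least $\frac12$. By the Cauchy–Schwarz inequality,
$$\Pr_1(Y)\ge2^{-B}\,\mathbb E_0[\mathbf 1_Y2^{-Z}]\ge\frac{2^{-B}\Pr_0(Y)^2}{\mathbb E_0[2^Z]}.$$
This proves the bound. If $\Pr_0(N\le B)>0$ for some $B$, the tail scale in $M_1$ is at least $1/\rho$. Otherwise the tail scale in $M_0$ is infinite. ∎

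Suppose a learner had a bound on $N(\delta)$ polynomial in $n$, $1/\varepsilon$ and $\ln(1/\delta)$, valid for all $\delta$. Taking $\delta=\frac12$ gives $\Pr_0(N\le B)\ge\frac12$ with $B$ polynomial in $1/\varepsilon$. Theorem 2 then gives $\Pr_1(N\ge1/\rho)\ge e^{-2}4^{-B-1}$. So $N(\delta)\ge1/\rho$ for a $\delta$ with $\ln(1/\delta)=O(B+1)$, which is a contradiction for small $\varepsilon$.

**A Matching Learner** To attain the constant $\frac12$, we combine R-max with the inverse-gap weighting of Abe and Long [1999]. Put $\alpha=\varepsilon/(16H)$.

**Algorithm 2** (one system step at state $s$; the integer $K\ge1$ is arbitrary)

1. Give action value $H$ to every pair with fewer than $K$ samples. Estimate every other pair from all its samples so far.
2. Solve this game, obtaining gaps $\hat\Delta$ and an optimal action $\hat a$ at $s$.
3. Take each $a\ne\hat a$ with probability $\dfrac{\alpha}{m(\alpha+\hat\Delta(s,a))}$, and take $\hat a$ otherwise.

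The expression in line 3 is a lower bound on the probability of every action, including $\hat a$. The expected value of $\hat\Delta$ is at most $\alpha$. For the analysis, put
$$\eta=\frac{\alpha}{H^2},\qquad R=\frac{H^2}{\beta\alpha},\qquad \Lambda=\exp\Big(\frac{\ln^2R}{2g}\Big),\qquad \ell=\Big\lceil\frac{4\ln R}{g}\Big\rceil.$$
Note that $R\ge16H/\varepsilon$ and $\gamma^\ell H\le\varepsilon/8$.

Fix an integer $K'\ge K$. A *failure* is a step after which some pair has at least $K'$ samples and an estimate with $\ell_1$ error above $\eta$. Mark the first failure, and mark every play of a pair that has fewer than $K'$ samples. At most $nmK'+1$ steps are marked.

**Lemma 6.** *Suppose step $t$ is a mistake and no failure occurred before $t$. Let $q$ be the probability, given $h_t$, of a marked step in $[t,t+\ell)$. If $K'=K$, then $q\ge\varepsilon/(8H)$. If the environment is $\beta$-fair, then $q\ge1/(R^2\Lambda)$.*

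*Proof.* Since $\varepsilon/(8H)\ge1/(R^2\Lambda)$, we may assume $q<\varepsilon/(8H)$. Let $U$ be the set of pairs with fewer than $K'$ samples at time $t$. Let $M^\circ$ agree with the learner's current model on $U$ and with the true model elsewhere. Write $V^\circ,Q^\circ,\Delta^\circ$ for its values and gaps, and let $\zeta$ be the first marked step at or after $t$.

By (F1), the learner's gaps at times $t\le u\le\zeta$ are within $\alpha$ of $\Delta^\circ$. So Lemma 1 applies with $W=V^\circ$ and with $2\alpha$ in place of $\alpha$. It gives $J_t\ge V^\circ(s_t)-\varepsilon/2$. Thus $\varphi=V^*-V^\circ$ satisfies $\varphi(s_t)>\varepsilon/2$. If $K'=K$, then $V^\circ\ge V^*$, which is a contradiction. This proves the first claim.

Now let the environment be $\beta$-fair. We bound the probability that the play follows the error $\varphi$ to its source in $U$. Let $a^+(s)$ be optimal in the true model if $s$ is a system state, and optimal in $M^\circ$ otherwise. In both cases $\Delta^\circ(s,a^+)\ge0$ and
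$$w(s):=Q^*(s,a^+)-Q^\circ(s,a^+)\ge\varphi(s)+\Delta^\circ(s,a^+).$$
At times $t\le u\le\zeta$, the action $a^+$ is taken with probability at least
$$\frac{\beta\alpha}{2\alpha+\Delta^\circ(s,a^+)}\ge\frac1{2R}.\tag{3}$$

Put $f=\max(\varphi-2\alpha,0)/H\in[0,1]$. Suppose $t\le u\le\zeta$, $s=s_u$, $(s,a^+)\notin U$ and $f(s)>0$. Write $w=w(s)$. Then $w>2\alpha+\Delta^\circ(s,a^+)$, so $a^+$ has probability at least $\beta\alpha/w$. After this action, $\varphi(s_{u+1})$ has mean $w/\gamma$. Moreover,
$$w/\gamma-2\alpha\ge Hf(s)/\gamma\qquad\text{and}\qquad w/\gamma-2\alpha\ge w/H.$$
Use Jensen's inequality, then the first bound $k+1$ times and the second once. For every $k\ge0$ this gives
$$\mathbb E[f(s_{u+1})^{k+2}\mid h_u]\ge\frac{\beta\alpha}{w}\Big(\frac{w/\gamma-2\alpha}{H}\Big)^{k+2}\ge\frac{f(s)^{k+1}}{R\gamma^{k+1}}.$$
The outer inequality is trivial if $f(s)=0$. Consequently
$$X_k=R^k\gamma^{k(k+1)/2}f(s_{t+k})^{k+1}$$
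is a submartingale up to the first $k=\nu$ at which $\zeta<t+k$, or $(s_{t+k},a^+)\in U$, or $k=\ell$.

We have $X_0\ge3\varepsilon/(8H)\ge6/R$. For every $k$ we have $X_k\le\exp(k\ln R-gk^2/2)\le\Lambda$. Also $X_\ell\le(R\gamma^{\ell/2})^\ell\le1/R$. By (3), $\Pr(\nu<\ell\mid h_t)\le q+2Rq\le3Rq$. Optional stopping gives $6/R\le3Rq\Lambda+1/R$, and the second claim follows. ∎

**Theorem 3.** *Algorithm 2 is almost-sure winning. For $\delta\in(0,1)$ put*
$$K_\delta=\Big\lceil\frac2{\eta^2}\ln\frac{8nm2^n}{\eta^2\delta}\Big\rceil.$$

- *(a) Against every $\beta$-fair environment and for every $\delta$, with probability at least $1-\delta$,*
$$N\le2\ell R^2\Lambda\,\big(nm\max(K,K_\delta)+1+\ln(2/\delta)\big).$$
- *(b) If $K\ge K_\delta$, the same bound holds against every environment, with $R^2\Lambda$ replaced by $8H/\varepsilon$ and with $\ell$ defined using $\beta=1/m$.*

*Proof.* Every action has probability at least $\alpha/(m(\alpha+H))$, so the learner is almost-sure winning.

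Take $K'=\max(K,K_\delta)$. Summing (F2) over pairs and over $k\ge K'$ bounds the probability of any failure by $nm2^n(4/\eta^2)e^{-K'\eta^2/2}\le\delta/2$.

Start a *trial* of $\ell$ steps at each mistake that is not covered by an earlier trial and is not preceded by a failure. Let $q_0$ be the applicable bound from Lemma 6. Each trial contains a marked step with conditional probability at least $q_0$. The indicator $I$ of this event therefore has conditional expectation $\mathbb E[2^{-I}]\le1-q_0/2$.

At most $B=nmK'+1$ trials contain a marked step. Hence the probability of at least $k$ trials is at most $2^B(1-q_0/2)^k\le e^{B-q_0k/2}$. With probability at least $1-\delta$, there is no failure and there are at most $2(B+\ln(2/\delta))/q_0$ trials. These trials then cover all mistakes. ∎

Part (b) is the usual R-max guarantee, so Algorithm 2 retains the PAC property of Wen and Topcu. With $\delta=1/T$ and $K=K_\delta$ it gives $\mathbb EN_T=O(\ln T)$. The constants of Lemma 5(b) do not depend on the learner, so that lower bound is tight in $T$ for learners that know $T$.

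Theorems 2 and 3(a), with $K=1$, answer the second part of Problem 1.

**Corollary 1.** *Fix $\gamma$, $m\ge2$ and $\beta\in(0,1/m]$. Consider arenas with at most $1/\varepsilon$ states and at most $m$ actions per state, and $\beta$-fair environments. As $\varepsilon\to0$, the best worst-case tail scale of an almost-sure winning learner is*
$$\exp\Big(\big(\tfrac12+o(1)\big)\frac{\ln^2(1/\varepsilon)}{\ln(1/\gamma)}\Big).$$

## 5 Example

We illustrate Theorem 1 with a system state $x$ and an environment state $y$, both accepting, and $\gamma=\frac12$.

| State | Action | Successor | Reward |
|---|---|---|---|
| $x$ | stay | $x$ | $1/2$ |
| $x$ | enter | $y$ | $7/16$ |
| $y$ | pass | $x$ | $3/4$ |
| $y$ | toss | $x$ or $y$ | $1$ or $0$, respectively |

**The Obstruction** All four pairs form the maximal trap. The three pairs other than *toss* form a smaller trap. Since $L_1=L_2=\{x,y\}$, the state $x$ depends on *toss*, so this is an obstruction. If *stay* also led to $y$, then $k(x)$ would be 1 and the obstruction would disappear, although the environment could still withhold *toss*.

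**The Two Models** In $M_0$, *toss* leads to $x$ with probability $\frac12$. Both states have value 1, *toss* is optimal, and *enter* has gap $\frac1{16}$. In $M_1$ the probability is $\frac34$. Then $V^*(x)=\frac{13}{12}$ and $V^*(y)=\frac{31}{24}$, *pass* is optimal, and *stay* has gap $\frac1{24}$. The proof of Lemma 5 applies with $\varepsilon_0=\frac1{96}$.

A learner that believes $M_0$ can still enter $y$ infinitely often by doing so with small probability. The environment answers these visits with *pass*, so they reveal nothing. It returns to *toss* only after the learner puts most of its probability on *enter*, which is a mistake in $M_0$. The learner must either repeat that mistake forever in $M_0$ or risk being wrong forever in $M_1$.

## 6 Conclusion

We studied whether the reward guarantee of Wen and Topcu can hold with probability one, as their specification guarantee does. Against arbitrary opponents and from arbitrary initial states, it can on exactly the arenas without obstructions. Against fair opponents it always can, at a quasi-polynomial price whose leading exponent we determined. The bound in Theorem 1 depends on the model, and we have not determined its optimal size.
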